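# Towards Provable Inference for Bayesian Neural Networks: Birth–Death Sampling of Poisson Process Networks at Polylogarithmic Intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson process priors give neural networks an interpretable amplitude and lengthscale, but little is known about the running time of the birth–death samplers that fit them. We study one-hidden-layer networks with analytic units, Gaussian output weights and a given intensity, in any fixed dimension. Suppose the prior expects a sufficiently large polylogarithmic number of units per lengthscale cell. We prove that an annealed birth–death sampler then approximates the posterior in total variation in polynomially many steps, for every smooth log-concave likelihood obeying polynomial size bounds. The reason is that the posterior of the fitted values is log-concave, up to a superpolynomially small error. Conversely, when the observations are noisy sums of a few function values, sampling is NP-hard at constant intensity. It is also NP-hard at polynomially large intensity if the Poisson width is replaced by a fixed one.

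## 1 Introduction

A Bayesian neural network (BNN) needs a meaningful prior and a computable posterior. Coker et al. (2019) addressed the first need with Poisson process radial basis function networks (PoRB-NETs). The centers of the hidden units follow a Poisson process, and amplitude and lengthscale can be set separately. The model is fitted by adding and deleting units at random, and its authors left the cost of inference to future work.

There are reasons to expect this cost to be high. Choosing units from a dictionary is a sparse regression problem, and such problems are NP-hard (Natarajan, 1995). Neighboring units are almost collinear, which rules out the usual assumptions of variable selection. Sampling guarantees for BNNs typically ask for many more parameters than observations.

Can the posterior over the number, locations and weights of the units be sampled efficiently, for a network of reasonable width and without assuming that the model is correct? We show that the answer depends on the expected number $\rho$ of units in a cell one lengthscale wide. In a one-dimensional PoRB-NET the scale of a unit is $s_0$ times the intensity, so $\rho=1/s_0$. This number remains free after amplitude and lengthscale have been chosen.

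Let $N$ bound the size of the problem. For analytic units, Gaussian output weights, a given intensity, fixed dimension and a smooth log-concave likelihood, our contributions are as follows.

(i) Once $\rho$ exceeds a fixed power of $\log N$, an annealed birth–death sampler reaches the posterior in polynomially many steps, for arbitrary data. The expected width can be far below the sample size.

(ii) In the same regime, the posterior of the fitted values is nearly log-concave. The posterior of the centers satisfies the Poincaré inequality of the prior, with asymptotically the same constant and a small additive error.

(iii) For observations that are noisy sums of a few function values, sampling is NP-hard when $\rho=o(\sqrt{\log N})$.

(iv) For such observations, fixing the width makes sampling NP-hard even when $\rho$ is a power of $N$.

The exponents in (i) and (ii) are large, and we have not optimized them.

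## 2 Related Work

**Transdimensional samplers.** Birth–death Metropolis samplers go back to Geyer and Møller (1994) and Green (1995). Holmes and Mallick (1998) and Andrieu et al. (2001) applied them to radial basis function networks. The latter prove geometric convergence, without a polynomial bound in the problem size. Yang et al. (2016) prove rapid mixing for variable selection under conditions on the design and the signal. We impose no such conditions.

**Sampling guarantees for BNNs.** Hron et al. (2022) show that a reparametrized posterior simplifies as the width tends to infinity. McDonald and Barron (2024) obtain a log-concave coupling for shallow networks with fixed outer weights. At constant temperature, they need a number of parameters at least quadratic in the sample size. Tiwary et al. (2026) prove a log-Sobolev inequality for sufficiently wide shallow classifiers through a curvature bound on the hidden weights. Our result is confined to fixed dimension, but the width it needs per cell depends only polylogarithmically on the sample size, the labels and the noise level.

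**Functional inequalities.** Spectral gaps for continuum birth–death dynamics are known for classes of pair potentials (Kondratiev et al., 2013; Kuchukova et al., 2026; Göbel et al., 2026). Our posterior has many-body interactions that need not be repulsive or local. We borrow three ideas:

- Block sums can have a convex potential when single variables do not. This is the two-scale method of Grunewald et al. (2009).
- Variance bounds for linear statistics under conditioning imply Poincaré inequalities (Anari et al., 2020; Chen and Eldan, 2022; in the continuum, Kuchukova et al., 2026).
- Bounds for typical conditionings suffice for annealing (Huang et al., 2024).

Our main new ingredient is a local limit theorem for the moments of a Poisson network that is uniform over all exponential tilts.

## 3 Background

**Poisson processes.** Let $\nu$ be a finite measure, and let $\mathbb E_\nu$ denote expectation over a Poisson process $S$ with intensity $\nu$. Write $S\pm c$ for adding or removing a point, and $D_cF(S)=F(S+c)-F(S)$. For bounded measurable functions, the Mecke and perturbation formulas (Last and Penrose, 2017) state that

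$$
\mathbb E_\nu\sum_{c\in S}F(S-c,c)=\mathbb E_\nu\!\int F(S,c)\,\nu(dc),\qquad \frac{d}{dt}\mathbb E_{t\nu}F=\mathbb E_{t\nu}\!\int D_cF\,\nu(dc).
$$

**The Brascamp–Lieb inequality.** Let $e^{-V}$ be a probability density with $V\in C^2$ and $\nabla^2V\succ0$. Every $C^1$ function $h$ of finite variance satisfies $\operatorname{Var}h\le\mathbb E[\nabla h^\top(\nabla^2V)^{-1}\nabla h]$ (Brascamp and Lieb, 1976).

## 4 Poisson Process Networks and Their Sampler

**Generative model.** Let $\mathcal C\subset\mathbb R^m$ be a finite disjoint union of boxes, called cells. The centers $S=\{c_1,\dots,c_K\}$ form a Poisson process on $\mathcal C$ with intensity $\nu(dc)=\lambda(c)\,dc$ and total mass $\Lambda$. The network is

$$
f(x)=\sigma_b b+\sigma_w\sum_{k=1}^K w_k\,\phi(x;c_k),\qquad b,w_k\overset{\text{iid}}{\sim}\mathcal N(0,1).
$$

For inputs $x_1,\dots,x_n$, put $z=(f(x_i))_{i\le n}$ and $\Phi(c)=\sigma_w(\phi(x_i;c))_{i\le n}$. The likelihood is $e^{-U(z)}$. Let $\Pi_\beta$ be the prior reweighted by $e^{-\beta U}$, so that $\Pi_1$ is the posterior.

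**Assumptions.** Throughout, $|\cdot|$ is the Euclidean norm and $N\ge3$.

- **(A1)** The quantities $n$, $\Lambda$ and $\sigma_b\sqrt n$ are at most $N$.
- **(A2)** $U\ge0$ is convex and $C^2$, with $U(0)\le N$ and $|\nabla U(z)|\le N(1+|z|)$.
- **(A3)** Identify any cell affinely with $[-1,1]^m$. Then $\Phi$ extends holomorphically to a neighborhood of $\{\zeta\in\mathbb C^m:\max_j|\zeta_j|\le2\}$, and $|\Phi|\le N$ on that polydisc.
- **(A4)** On each cell, $\nu$ is at least $\rho$ times the uniform probability measure, where $\rho\ge C_m(\log N)^{32m}$. Here $C_m$ is a sufficiently large constant depending only on $m$.

**Examples.** Gaussian regression, linear inverse problems with Gaussian noise, and logistic classification satisfy (A2).

For a homogeneous PoRB-NET on $\mathbb R^D$, take $\phi(x;c)=e^{-s^2|x-c|^2}$ and cubes of side $1/s$. Then (A3) holds if $N\ge e^D\sigma_w\sqrt n$, and $\rho=\lambda s^{-D}$. Cells may have different sizes and scales, so piecewise constant input-dependent lengthscales are covered.

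The units $\tanh(a^\top x+a_0)$ with $x\in[-1,1]^D$ are also covered. Here $c=(a,a_0)$ and the cells have side $1/(D+1)$.

**Inference.** One iteration at inverse temperature $\beta$ has the following steps.

1. Draw $(b,w)$ from its conditional law under $\Pi_\beta$ given $S$.
2. With probability $1/4$, propose a new unit with $c\sim\nu/\Lambda$ and $w\sim\mathcal N(0,1)$. With probability $1/4$, propose deleting a uniformly chosen unit, if there is one. Otherwise stay. If $\Delta U$ is the proposed change in $U$, accept a birth with probability $1\wedge\frac{\Lambda}{K+1}e^{-\beta\Delta U}$ and a death with probability $1\wedge\frac K\Lambda e^{-\beta\Delta U}$.
3. Optionally, make any move that preserves $\Pi_\beta$, such as the Hamiltonian update of Coker et al. (2019).

The *annealed sampler* starts from a prior draw and runs equally many iterations at each of $\beta=1/T,2/T,\dots,1$. For a Gaussian likelihood, Step 1 is an exact Gaussian draw. In general it is a draw from a strongly log-concave density.

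**Contrast to wide-network limits.** On $[0,1]^D$, the usual lengthscale for $\alpha$-smooth regression gives $n^{D/(2\alpha+D)}$ cells. When $N$ is polynomial in $n$, (A4) then allows an expected width of $o(n)$.

The assumptions also allow the centers to move far from their prior. Take $\mathcal C=[-\frac12,\frac12]$, $s=1$, $x_1=0$, $\sigma_b=0$, $\sigma_w^2=1/\rho$ and a constant polylogarithmic intensity $\rho$. Let $U=(z-y)^2/2$ with $y=N^{1/3}$. Networks with $K=\lceil y\rceil$ contribute at least $e^{-O(\rho y)}$ to the evidence. Those with $K\le\sqrt y$ contribute at most $e^{-y^{3/2}/4}$. So the posterior width exceeds $N^{1/6}$ with high probability.

## 5 Mixing and Log-Concavity

**Theorem 1 (Polynomial mixing).** *There is an absolute constant $C_0$ with the following property. Under (A1)–(A4), run the annealed sampler with $T=\lceil N^{16}\rceil$ stages of at least $N^{C_0}$ iterations each. Then the law of its output $(S,b,w)$ is within total variation distance $1/N$ of the posterior.*

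Accuracy $\varepsilon$ is obtained by taking $N\ge1/\varepsilon$. The theorem rests on two structural results. Put $\varepsilon_N=\exp(-\frac12\log^2N)$.

**Theorem 2 (Log-concavity of the fitted values).** *Under (A1)–(A4), a posterior draw $z$ can be coupled with a log-concave random vector $\tilde z$ so that $\mathbb P(|z-\tilde z|>\varepsilon_N)\le\varepsilon_N$.*

*Proof idea.* A Taylor expansion reduces each cell to polylogarithmically many weighted moments of its centers. These form a compound Poisson vector. Exponential tilting multiplies the intensity of the centers by a factor $e^{u(c)^2/2}\ge1$, so it never removes units. A local limit theorem therefore holds under every tilt, and after slight smoothing the moments have an exactly log-concave density. The full proof is in Appendix A.

**Theorem 3 (Poincaré inequality for the centers).** *Under (A1)–(A4), every measurable function $F$ of the centers with values in $[0,1]$ satisfies*

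$$
\operatorname{Var}_{\Pi_1}F\le\Big(1+\frac{C}{\log^2N}\Big)\,\mathbb E_{\Pi_1}\sum_{c\in S}\big(F(S)-F(S-c)\big)^2+\varepsilon_N,
$$

*where $C$ depends only on $m$.*

*Proof idea.* Conditioning on the cell moments lowers the variance of a linear statistic below its Poisson value. By the Brascamp–Lieb inequality, fluctuations of the moments restore at most the amount removed, to leading order. This stays true as the centers are revealed in random order, which extends the bound to all functions. Appendix B gives the full proof and deduces Theorem 1.

For the prior, the optimal constant in this inequality is 1. The additive term cannot be dropped. To see this, take one cell with $\Phi\equiv1$, $\sigma_b=0$, polylogarithmic $\Lambda=\rho$ and $U=Nz^2/2$. For the indicator of the empty network, the expected sum is only $(1+o(1))\rho/\sqrt N$ times the variance.

**Corollary 1 (Learning hyperparameters).** *Under (A1)–(A4), with $C_m$ enlarged, polynomially many iterations estimate the evidence to within a factor $1\pm1/N$, with probability at least $1-e^{-N}$. Hence a hyperprior on at most $N$ settings of lengthscale, amplitude and intensity, each satisfying (A1)–(A4), can be included with total variation error $O(1/N)$.*

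## 6 Low Intensity and Fixed Width

In this section, sampling means returning the parameters, truncated to $N$ binary places, with total variation error at most $1/2$.

**Theorem 4 (Hardness).** *There is an absolute constant $B$ with the following property. Let $\phi(x;c)=e^{-(x-c)^2}$ and $\sigma_b=0$, and let $\mathcal C$ be an interval of $L$ unit cells. Consider instances satisfying (A1)–(A3) in which each observation is a sum of at most $B$ values of $f$ plus independent Gaussian noise. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm samples the posterior in time polynomial in $N$ for either of these priors:*

*(a) The homogeneous Poisson prior with $\rho(N)$ expected units per cell and $\sigma_w^2=1/\rho$. Here $\rho$ is any efficiently computable integer function with $1\le\rho(N)=o(\sqrt{\log N})$.*

*(b) The prior with exactly $K=L^a$ independent uniform centers and $\sigma_w=1$, for any fixed integer $a\ge3$, even when $K/L\ge N^{1/15}$. Here $K$ replaces $\Lambda$ in (A1).*

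*Proof idea.* Both reductions are from three-dimensional matching. In (a), empty regions are likely enough that the posterior prefers sparse covers. In (b), one large label attracts almost all the units, and the rest must cover the other observations as economically as possible. The full proof is in Appendix C.

Part (a) includes the case where $1/s_0$ is a fixed integer. The instances in (b) fall under Theorem 1 as soon as the fixed width is replaced by a Poisson width with the same mean.

## 7 Discussion

Over the class of likelihoods in (A2), and assuming $\mathrm{NP}\ne\mathrm{RP}$, the intensity needed for efficient sampling of a one-dimensional PoRB-NET lies between the orders $(\log N)^{1/2}$ and $(\log N)^{32}$. The correct power is open. Our hardness results use sums of function values, and part (b) uses a label far in the tail of the prior. They do not show that ordinary pointwise regression is hard.

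Theorem 1 does not cover a Gaussian Cox prior on the intensity, non-analytic units such as ReLU, or deep networks. We also do not know whether annealing is needed when the chain starts from the prior.

## 8 Conclusion

The Poisson prior was introduced to make networks easier to specify, and it also makes them easier to fit. Under this prior, the data can demand more units in one region without taking them from another. For analytic units in fixed dimension and log-concave likelihoods, polylogarithmically many units per cell then suffice for birth–death sampling in polynomially many steps.

## Appendix A: Proof of Log-Concavity

### Definitions and notation

- $C$ denotes constants depending only on $m$. Since $N\ge\Lambda\ge\rho\ge C_m$, we may take $N$ larger than any such constant.
- $p=\lceil\log^2N\rceil$, $J=p^m$ and $\delta=2^{-p}$. By (A4), $\rho\ge J^{16}$, and there are at most $N/\rho$ cells.
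- A quantity is *negligible* if it is at most $N^C\delta$. Such a quantity is below $\varepsilon_N$.
- Each cell $Q$ is identified with $[-1,1]^m$, with uniform probability measure $\mu$.
- $\mathcal P$ is the space of real polynomials of degree less than $p$ in each variable. The vector $\psi(c)\in\mathbb R^J$ lists its tensor Legendre basis, orthonormal in $L^2(\mu)$.
- We fix $\beta\in[0,1]$. All bounds are uniform in $\beta$.

### A.1 Supporting results

**Lemma 1 (Polynomials).** *We have $|\psi|\le J$. Moreover, let $u\in\mathcal P$ and $H=\sup|u|$. There is a subcube $Q'$ with $\mu(Q')=(4mp^2)^{-m}$ on which $|u|\ge H/2$, and $\int_{Q'}\psi\psi^\top d\mu\succeq e^{-Cp\log p}I$.*

*Proof.* The first claim follows from $\sum_{j<p}(2j+1)=p^2$.

Markov's inequality for polynomials gives $|\partial_ju|\le p^2H$. So $|u|\ge H/2$ on any subcube $Q'$ of side $1/(2mp^2)$ that contains a maximizer of $|u|$.

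Let $g\in\mathcal P$. The first claim, applied on $Q'$, gives $\sup_{Q'}g^2\le J^2\mu(Q')^{-1}\int_{Q'}g^2d\mu$. Chebyshev's extremal inequality in each coordinate gives $\sup_Q|g|\le(16mp^2)^{mp}\sup_{Q'}|g|$. Together these prove the matrix bound. ∎

By Cauchy's estimates, the Taylor coefficients of $\Phi$ of total degree $j$ have norm at most $N2^{-j}$. Truncating the series gives a matrix $B_Q$ with $|\Phi-B_Q\psi|\le CN\delta$ on $Q$ and $\|B_Q\|\le2N$. Extend the prior by independent $\xi_Q\sim\mathcal N(0,I_J)$, and define

$$
M_Q=\delta\xi_Q+\sum_{c_k\in Q}w_k\psi(c_k),\qquad \tilde z=\sigma_bb\mathbf 1+\sum_QB_QM_Q .
$$

Let $\tilde\Pi$ be the extended prior reweighted by $e^{-\beta U(\tilde z)}$. Put

$$
W=1+|b|+\sum_k(1+|w_k|)+\sum_Q|\xi_Q|.
$$

**Lemma 2 (Reduction to moments).** *Under both $\Pi_\beta$ and $\tilde\Pi$, we have $\mathbb EW^2\le CN^{10}$ and $\mathbb P(W>N^6)\le e^{-N}$. On $\{W\le N^6\}$, we have $|z|\le N^7$ and $U(z)\le N^{16}$, and $|z-\tilde z|$ is negligible. The total variation distance between $\Pi_\beta$ and $\tilde\Pi$ is negligible.*

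*Proof.* We have $|z|\le NW$ and $|z-\tilde z|\le CN\delta W$. By (A2), both $U(z)$ and $U(\tilde z)$ are at most $CN^3W^2$.

Under the prior, $\mathbb Ee^W\le e^{CN}$, and hence $\mathbb EW^2\le CN^2$. By Jensen's inequality, both normalizing constants are at least $e^{-CN^5}$. So both reweighted laws have $\mathbb Ee^W\le e^{CN^5}$, which gives the moment and tail bounds.

On $\{W\le N^6\}$, (A2) gives $|U(z)-U(\tilde z)|\le N^{16}\delta$. The last claim follows. ∎

We now study one cell. Call a matrix $A$ and a measure $\kappa$ on $Q$ *admissible* if

$$
A\succeq\delta^2I,\qquad \kappa\ge\delta\rho\mu,\qquad\kappa(Q)\le N,\qquad A+\int\psi\psi^\top d\kappa\succeq\frac\rho4I .
$$

Let $M=Z+\sum w\psi(c)$. Here $Z\sim\mathcal N(0,A)$, and the sum runs over an independent Poisson process with intensity $\kappa$ and standard normal marks $w$.

For $\theta\in\mathbb R^J$, put $u=\theta^\top\psi$, $H=\sup|u|$ and $G=\max(H,p)$. Tilt the joint law by $e^{\theta^\top M}$. Then $Z\sim\mathcal N(A\theta,A)$, and the marked points form an independent Poisson process with intensity

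$$
\kappa_\theta(dc,dw)=e^{u(c)^2/2}\kappa(dc)\,\mathcal N(u(c),1)(dw).
$$

The tilted covariance of $M$ is

$$
\Sigma=A+\int(1+u^2)e^{u^2/2}\psi\psi^\top d\kappa .
$$

Let $q$ be the tilted density of $\Sigma^{-1/2}(M-\mathbb E_\theta M)$, and put $\Gamma(v)=q(-v)/q(0)$. In integrals against $\kappa_\theta$, the letter $v$ denotes the normalized jump $w\Sigma^{-1/2}\psi(c)$.

**Lemma 3 (Local limit theorem for all tilts).** *For every admissible pair and every $\theta$:*

*(a) $\Sigma\preceq e^{G^2}A$.*

*(b) $\int vv^\top d\kappa_\theta\preceq I$ and $\int|v|^4d\kappa_\theta\le CJ^{-11}$. For each $c$, the tilted mean of $|v|$ given $c$ is at most $3J^{-6}$.*

*(c) $q(0)\ge\frac12(2\pi)^{-J/2}$. The value, gradient and Hessian of $\Gamma(v)-e^{-|v|^2/2}$ are bounded by $J^{-3}$ on $\mathbb R^J$, with the Hessian measured in operator norm.*

*Proof.* We have $\Sigma-A\preceq2NJ^2G^2e^{G^2/2}I$ and $A\succeq4^{-p}I$. Since $G\ge p$, this gives (a).

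*The jumps are small.* We claim that $\Sigma\succeq\frac\rho4(G/p)^6I$. If $H\le p$, this follows from admissibility. If $H>p$, Lemma 1 gives

$$
\Sigma\succeq\delta\rho\, e^{H^2/8-Cp\log p}I\succeq\rho e^{H^2/16}I,
$$

which is stronger. Using $\rho\ge J^{16}$ and $p\le J$, we obtain

$$
(1+u^2)^{1/2}|\Sigma^{-1/2}\psi|\le r_0:=3J^{-7}p^3G^{-2}\le3J^{-6}.
$$

Given $c$, the mark has $\mathbb Ew^2=1+u^2$ and $\mathbb E|w|^j\le C(1+u^2)^{j/2}$ for $j\le4$. Also $A'+\int vv^\top d\kappa_\theta=I$, where $A'=\Sigma^{-1/2}A\Sigma^{-1/2}$. These facts give (b). They also give $\int|\omega^\top v|^3d\kappa_\theta\le Cr_0|\omega|^3$ for every $\omega\in\mathbb R^J$.

*Low frequencies.* The characteristic function of $q$ is

$$
\chi(\omega)=\exp\Big(-\tfrac12\omega^\top A'\omega+\int(e^{i\omega^\top v}-1-i\omega^\top v)\,d\kappa_\theta\Big).
$$

Its exponent differs from $-|\omega|^2/2$ by at most $Cr_0|\omega|^3$. Put $R=J^2G^2$, so that $r_0R\le3J^{-2}$. For $|\omega|\le R$,

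$$
|\chi(\omega)-e^{-|\omega|^2/2}|\le Cr_0|\omega|^3\exp\big(-(\tfrac12-CJ^{-2})|\omega|^2\big).\tag{1}
$$

*High frequencies.* Put $g=\omega^\top\Sigma^{-1/2}\psi$. Given $c$, the mean of $\cos(wg)$ is $e^{-g^2/2}\cos(ug)$. Therefore $|\chi|\le e^{-\Psi}$, where

$$
\Psi(\omega)=\tfrac12\omega^\top A'\omega+\int(1-e^{-g^2/2})e^{u^2/2}d\kappa .
$$

At $|\omega|=R$ we have $|g|\le1$, so

$$
\Psi(\omega)\ge\frac14\Big(\omega^\top A'\omega+\int g^2e^{u^2/2}d\kappa\Big)\ge\frac{R^2}{8G^2}=\frac{J^4G^2}8 .
$$

The function $\Psi$ increases along rays, so this lower bound holds for all $|\omega|\ge R$. By (a), we also have $\Psi(\omega)\ge e^{-G^2}|\omega|^2/2$. Averaging the two bounds gives, for $|\omega|\ge R$,

$$
|\chi(\omega)|\le\exp\big(-J^4G^2/16-e^{-G^2}|\omega|^2/4\big).\tag{2}
$$

The function $e^{-|\omega|^2/2}$ obeys (2) as well.

*Inversion.* Integrating (1) and (2) yields

$$
(2\pi)^{-J/2}\!\int(1+|\omega|^2)\,|\chi-e^{-|\omega|^2/2}|\,d\omega\le Cr_0J^{5/2}+e^{-J^4G^2/16+CJG^2}\le CJ^{-7/2}.
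$$

Fourier inversion, followed by division by $(2\pi)^{J/2}q(0)=1+O(J^{-7/2})$, gives (c). ∎

**Lemma 4 (One cell).** *For an admissible pair, let $e^{-V}$ be the density of $M$. For each value of $M$, let $\theta$ be the tilt whose mean is that value.*

*(a) $\nabla^2V(M)\succeq(1-CJ^{-3})\Sigma^{-1}\succ0$.*

*(b) Given $M$, the mean measure of the marked points is $\Gamma(v)\kappa_\theta$. The mean measure of the centers is $(1+O(J^{-3}))e^{u^2/2}\kappa$.*

*(c) Let $g$ be bounded, $X=\sum g(c)$ and $h(M)=\mathbb E[X\mid M]$. Then*

$$
\operatorname{Var}(X\mid M)+\nabla h^\top(\nabla^2V)^{-1}\nabla h\le(1+CJ^{-2})\,\mathbb E\Big[\sum g(c)^2\,\Big|\,M\Big].
$$

*Proof.* The density is smooth and positive because $A\succ0$. The cumulant generating function is finite and strongly convex, so $\theta$ exists and is unique. By the definition of tilting,

$$
e^{V(M)-V(M-d)}=e^{\theta^\top d}\,\Gamma(\Sigma^{-1/2}d),\qquad d\in\mathbb R^J.\tag{3}
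$$

Take logarithms and differentiate twice at $d=0$. Lemma 3(c) then gives (a).

By the Mecke formula and (3), the first two factorial moment measures of the marked points given $M$ are

$$
\Gamma(v)\,\kappa_\theta\qquad\text{and}\qquad\Gamma(v+v')\,\kappa_\theta\otimes\kappa_\theta.
$$

By Lemma 3, the tilted mean of $\Gamma(v)$ given $c$ is $1+O(J^{-3})$. This proves (b).

For (c), put $\Delta(v,v')=\Gamma(v+v')-\Gamma(v)\Gamma(v')$. It vanishes when either argument is zero. Its mixed derivative is

$$
\nabla^2\Gamma(v+v')-\nabla\Gamma(v)\nabla\Gamma(v')^\top=-I+O(J^{-3}+|v|+|v'|).
$$

Integrating this derivative gives

$$
|\Delta(v,v')+v^\top v'|\le C|v||v'|(J^{-3}+|v|+|v'|),\qquad|\nabla_{v'}\Delta(v,0)+v|\le C|v|(J^{-3}+|v|).
$$

Let $\|g\|^2=\int g^2d\kappa_\theta$ and $\bar g=\int gv\,d\kappa_\theta$. Lemma 3(b) and the Cauchy–Schwarz inequality give

$$
|\bar g|\le\|g\|,\qquad\int|g||v|\,d\kappa_\theta\le J^{1/2}\|g\|,\qquad\int|g||v|^2d\kappa_\theta\le CJ^{-11/2}\|g\|.
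$$

Therefore

$$
\operatorname{Var}(X\mid M)=\int g^2\Gamma\,d\kappa_\theta+\iint g(c)g(c')\Delta\,d\kappa_\theta\,d\kappa_\theta\le\int g^2\Gamma\,d\kappa_\theta-|\bar g|^2+CJ^{-2}\|g\|^2.\tag{4}
$$

With $\theta$ held fixed, the Mecke formula and (3) also give

$$
h(M-\Sigma^{1/2}v')=\int g\,\frac{\Gamma(v+v')}{\Gamma(v')}\,d\kappa_\theta.
$$

Differentiating at $v'=0$ shows that $-\Sigma^{1/2}\nabla h=\int g\,\nabla_{v'}\Delta(v,0)\,d\kappa_\theta$. This vector has norm at most $|\bar g|+CJ^{-5/2}\|g\|$. By (a),

$$
\nabla h^\top(\nabla^2V)^{-1}\nabla h\le|\bar g|^2+CJ^{-2}\|g\|^2.\tag{5}
$$

The terms $|\bar g|^2$ cancel when we add (4) and (5). Finally, (b) gives $\|g\|^2\le2\int g^2\Gamma\,d\kappa_\theta$. ∎

### A.2 Main theorem

*Proof of Theorem 2.* Take $\beta=1$. The pair $(\delta^2I,\nu|_Q)$ is admissible, and the cells are independent under the prior. Under $\tilde\Pi$, the vector $(b,(M_Q)_Q)$ therefore has density proportional to

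$$
\exp\Big(-\frac{b^2}2-\sum_QV_Q(M_Q)-\beta U(\tilde z)\Big).\tag{6}
$$

This density is log-concave by Lemma 4(a). Hence its linear image $\tilde z$ has a log-concave law. Lemma 2 supplies the coupling. ∎

## Appendix B: Proof of Mixing

### Definitions and notation

- Probabilities refer to $\tilde\Pi$ unless stated otherwise, and $M=(M_Q)_Q$.
- Each center receives an independent uniform label in $[0,1]$. The set $S_t$ consists of the centers with label at most $t$.
- $A_Q(S)=\delta^2I+\sum_{c\in S\cap Q}\psi(c)\psi(c)^\top$.
- $S$ is *dense* if $A_Q(S)\succeq\frac\rho4I$ for every cell. Supersets of dense sets are dense.
- $\mathcal E(F)=\mathbb E\sum_{c\in S}(F(S)-F(S-c))^2$.

### B.1 Supporting results

**Lemma 5 (Linear statistics).** *Suppose that $t\le1/2$, or that $t\le1-\delta$ and $S_t$ is dense. Then every bounded $g$ satisfies*

$$
\operatorname{Var}\Big(\sum_{c\in S\setminus S_t}g(c)\,\Big|\,S_t\Big)\le(1+CJ^{-2})\,\mathbb E\Big[\sum_{c\in S\setminus S_t}g(c)^2\,\Big|\,S_t\Big].
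$$

*Proof.* We condition on the centers in $S_t$, but not on their weights. Under the prior, $M_Q$ then has the form studied in Lemma 4, with the admissible pair $(A_Q(S_t),(1-t)\nu|_Q)$.

The likelihood defining $\tilde\Pi$ depends only on $(b,M)$. Given $(S_t,b,M)$, the cells are therefore independent and have their prior conditional laws. Given $S_t$ alone, $(b,M)$ has a density of the form (6). The Hessian of its potential dominates the block diagonal matrix with blocks $1$ and $\nabla^2V_Q$.

Let $X_Q$ be the contribution of $Q$ to the sum, with conditional mean $h_Q(M_Q)$. By the law of total variance and the Brascamp–Lieb inequality, the variance is at most

$$
\sum_Q\mathbb E\big[\operatorname{Var}(X_Q\mid S_t,M_Q)+\nabla h_Q^\top(\nabla^2V_Q)^{-1}\nabla h_Q\,\big|\,S_t\big].
$$

Apply Lemma 4(c). ∎

The next two lemmas use the pair $(\delta^2I,\nu|_Q)$. Write $H_Q$ and $\kappa_Q$ for $H$ and $\kappa_\theta$ at the tilt whose mean is $M_Q$, and $|\kappa_Q|$ for the total mass.

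**Lemma 6 (Typical networks are dense).** *We have $\mathbb E\sum_Q|\kappa_Q|\le N^6$, and $\mathbb P(\max_QH_Q>h)\le N^6e^{-h^2/8}$ for every $h>0$. Moreover, $S_{1/2}$ is dense with probability at least $1-e^{-p^2/9}$.*

*Proof.* Lemma 4(b) gives $\sum_Q|\kappa_Q|\le2\mathbb E[K\mid M]$. The first claim then follows from Lemma 2. Lemma 1 gives

$$
|\kappa_Q|\ge\rho(4mp^2)^{-m}e^{H_Q^2/8}\ge e^{H_Q^2/8},
$$

so the second claim follows from Markov's inequality.

Fix a value of $M_Q$ with $H_Q\le p$. Let $E$ be the event that $A_Q(S_{1/2})\succeq\frac\rho4I$ fails. Tilting does not change conditional laws given $M_Q$.

Under the tilt, the density of $M_Q$ given the marked points is at most $(2\pi)^{-J/2}\delta^{-J}$. By Lemma 3(a,c), its marginal density at the fixed value is at least $\frac12(2\pi)^{-J/2}\delta^{-J}e^{-Jp^2/2}$. Bayes' formula gives

$$
\mathbb P(E\mid M_Q)\le2e^{Jp^2/2}\,\mathbb P_\theta(E).
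$$

Under the tilt, $S_{1/2}\cap Q$ contains a Poisson process with intensity $\rho\mu/2$. The sum of $\psi\psi^\top$ over that process has mean $\rho I/2$. Each entry has jumps of size at most $J^2$ and variance at most $\rho J^2$. By Bernstein's inequality, all entries are within $\rho/(4J)$ of their means, except with probability $2J^2e^{-\rho/(CJ^4)}$. When they are, $E$ does not occur.

Since $\rho/J^4\ge J^{12}$, we get $\mathbb P(E\mid M_Q)\le e^{-p^2}/N$. Sum over the cells and add $\mathbb P(\max_QH_Q>p)$. ∎

**Lemma 7 (From deletions to insertions).** *There is an absolute constant $C_1$ such that every $F$ with values in $[0,1]$ satisfies*

$$
\mathcal E(F)\le N^{C_1}\,\mathbb E\int(D_cF)^2\,\nu(dc)+N^{-40}.
$$

*Proof.* Consider the density of $(S,b,M)$ with respect to the Poisson law times Lebesgue measure. It depends on $S$ only through $\prod_Q\mathcal N(M_Q;0,A_Q(S))$.

For $c\in S\cap Q$, put

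$$
A=A_Q(S-c),\qquad \alpha=\psi(c)^\top A^{-1}\psi(c),\qquad \bar w=\frac{\psi(c)^\top A^{-1}M_Q}{1+\alpha}.
$$

The ratio of the density at $S$ to the density at $S-c$ is

$$
r=(1+\alpha)^{-1/2}\exp\big((1+\alpha)\bar w^2/2\big).
$$

Put $h^2=800\log N$, and call $c$ *heavy* if $r>e^{4h^2}=:N^{C_1}$. By the Mecke formula, the units that are not heavy contribute at most $N^{C_1}\mathbb E\int(D_cF)^2d\nu$ to $\mathcal E(F)$. It remains to bound the expected number of heavy units.

If $S$ is dense, then $\alpha\le J^2/(\rho/4-J^2)\le1$, so a heavy unit has $|\bar w|>2h$. Given $(S,M)$, its weight is Gaussian with mean $\bar w$. Thus $|w|>2h$ with conditional probability at least $1/2$.

If $\max_QH_Q\le h$, then Lemma 4(b) and $\Gamma\le2$ bound the expected number of weights with $|w|>2h$, given $M$, by $4e^{-h^2/2}\sum_Q|\kappa_Q|$.

On the event that $S$ is not dense or $\max_QH_Q>h$, use the Cauchy–Schwarz inequality and $\mathbb EK^2\le N^{12}$. By Lemma 6, the expected number of heavy units is at most

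$$
8N^6e^{-h^2/2}+N^6\big(e^{-p^2/9}+N^6e^{-h^2/8}\big)^{1/2}\le N^{-40}.\qquad∎
$$

### B.2 Main theorems

*Proof of Theorem 3.* Let $a$ be the density of the law of $S$ under $\tilde\Pi$ with respect to the Poisson law. It is positive and bounded. With $S'$ a Poisson process of intensity $(1-t)\nu$, define

$$
a_t(S)=\mathbb E\,a(S\cup S'),\qquad d_t(S)=\mathbb E\,(aF)(S\cup S'),\qquad F_t=d_t/a_t .
$$

Then $S_t$ has density $a_t$ with respect to the Poisson law of intensity $t\nu$, and $F_t(S_t)=\mathbb E[F\mid S_t]$. Put

$$
\mathcal V(t)=\mathbb E\operatorname{Var}(F\mid S_t)=\mathbb EF^2-\mathbb E_{t\nu}[d_t^2/a_t].
$$

*The derivative.* The perturbation formula gives $\partial_ta_t=-\int D_ca_t\,d\nu$, and likewise for $d_t$. All these functions are bounded and $0\le F_t\le1$, so we may differentiate under the expectation:

$$
-\mathcal V'(t)=\mathbb E_{t\nu}\!\int\big[D_c(d_t^2/a_t)-2F_tD_cd_t+F_t^2D_ca_t\big]d\nu=\mathbb E_{t\nu}\!\int a_t(S+c)\,(D_cF_t)^2\,d\nu .
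$$

By the Mecke formula, the mean measure of $S\setminus S_t$ given $S_t$ is

$$
\nu_t(dc)=(1-t)\frac{a_t(S_t+c)}{a_t(S_t)}\nu(dc).
$$

With $g(c)=D_cF_t(S_t)$, we therefore have $-(1-t)\mathcal V'(t)=\mathbb E\int g^2d\nu_t$.

*A differential inequality.* The Mecke formula also gives

$$
\int g^2d\nu_t=\operatorname{Cov}\Big(F,\sum_{c\in S\setminus S_t}g(c)\,\Big|\,S_t\Big).
$$

Whenever Lemma 5 applies, the Cauchy–Schwarz inequality yields $\int g^2d\nu_t\le(1+\epsilon)\operatorname{Var}(F\mid S_t)$, with $\epsilon=CJ^{-2}$. Otherwise we use $\int g^2d\nu_t\le\mathbb E[K\mid S_t]$.

For $t\le1-\delta$, the second case requires that $S_{1/2}$ is not dense. By Lemmas 2 and 6, it contributes at most $N^6e^{-p^2/18}\le\delta^3$. Hence

$$
-(1-t)\mathcal V'(t)\le(1+\epsilon)\big(\mathcal V(t)+\delta^3\big),\qquad0\le t\le1-\delta .
$$

Integrating gives $\operatorname{Var}F=\mathcal V(0)\le\delta^{-1-\epsilon}(\mathcal V(1-\delta)+\delta^3)$.

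*The endpoint.* The set $S_{1-\delta}$ omits each center independently with probability $\delta$. Separating a single omission from two or more gives

$$
\mathcal V(1-\delta)\le\mathbb E\big(F(S)-F(S_{1-\delta})\big)^2\le\delta\,\mathcal E(F)+\delta^2\,\mathbb EK^2 .
$$

Since $\delta^{-\epsilon}\le1+C/p$, we conclude that

$$
\operatorname{Var}F\le(1+C/p)\,\mathcal E(F)+\text{negligible}.\tag{7}
$$

The sum defining $\mathcal E(F)$ is at most $K$. By Lemma 2, replacing $\tilde\Pi$ with $\Pi_\beta$ changes both sides by a negligible amount. Take $\beta=1$. ∎

*Proof of Theorem 1.* Let $P$ be the kernel of Step 2. It is reversible for $\Pi_\beta$ and holds with probability at least $1/2$, so its spectrum lies in $[0,1]$.

*A weak Poincaré inequality for $P$.* On $\{W\le N^6\}$, a birth with $|w|\le N^{-10}$ changes $U$ by at most 1. It is accepted with probability at least $e^{-1}N^{-6}$. So every function $F$ of the centers with values in $[0,1]$ satisfies

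$$
\langle F,(I-P)F\rangle_{\Pi_\beta}\ge N^{-18}\Big(\mathbb E_{\Pi_\beta}\!\int(D_cF)^2d\nu-Ne^{-N}\Big).
$$

Combine this with (7), Lemma 7 and Lemma 2. With $C_2=C_1+19$, we obtain

$$
\operatorname{Var}_{\Pi_\beta}F\le N^{C_2}\langle F,(I-P)F\rangle_{\Pi_\beta}+3N^{-40}.\tag{8}
$$

*One stage.* Suppose the stage at $\beta$ starts from $\Pi_{\beta-1/T}$. Discard the event $\{W>N^6\}$, which has mass at most $e^{-N}$. On its complement $U\le T$, and the normalizing constants decrease in $\beta$. So the remaining measure has a density with values in $[0,e]$ with respect to $\Pi_\beta$.

A move that preserves $\Pi_\beta$ keeps this density in $[0,e]$, preserves its mean, and does not increase its variance. After Step 1 the density is a function $F$ of the centers. Step 2 then lowers its variance by

$$
\langle F,(I-P^2)F\rangle\ge\langle F,(I-P)F\rangle.
$$

Let $\mathcal V_i$ be the variance after Step 1 of iteration $i$. Applying (8) to $F/e$ gives

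$$
\mathcal V_{i+1}\le\mathcal V_i-N^{-C_2}\big(\mathcal V_i-3e^2N^{-40}\big).
$$

After $N^{C_2+1}$ iterations the variance is at most $30N^{-40}$. The law of the state is then within $6N^{-20}$ of $\Pi_\beta$ in total variation.

*All stages.* The sampler starts exactly from $\Pi_0$, and Markov kernels contract total variation. The final error is at most $6TN^{-20}\le1/N$. Take $C_0=C_2+1$. ∎

*Proof of Corollary 1.* The evidence equals $\prod_{j=0}^{T-1}\mathbb E_{\Pi_{j/T}}e^{-U/T}$. By Lemma 2, each factor lies in $[1/3,1]$.

Apply Theorem 1 to $(j/T)U$ with $N^{20}$ in place of $N$. This only enlarges $C_m$. By Hoeffding's inequality, $\lceil N^{38}\rceil$ independent runs per factor estimate all factors to within $2N^{-18}$, with probability at least $1-e^{-N}$. The product has relative error $O(N^{-2})$.

To include a hyperprior, choose a setting with probability proportional to its prior mass times its estimated evidence. Then run the sampler for that setting. ∎

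## Appendix C: Proof of Hardness

### C.1 Supporting results

An instance of three-dimensional matching has $3k$ elements and $q$ triples. Petrank (1994) gives constants $B$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given that each element lies in at most $B$ triples, distinguish instances with $k$ disjoint triples from instances with at most $(1-\gamma)k$ disjoint triples. Note that $q\le Bk$.

A cover by $k'$ triples contains at least $3k-2k'$ disjoint triples. Indeed, list its members in order and keep those that add three new elements. So a cover of size less than $(1+\gamma/2)k$ certifies the first case.

We will show that, when a perfect matching exists, a posterior draw yields such a cover with probability $1-o(1)$. Covers can be checked, so a polynomial-time sampler would imply $\mathrm{NP}=\mathrm{RP}$. We assume that $k$ is large, and constants may now depend on $B$, $\gamma$ and $a$.

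For an integer $\ell$, split $\mathcal C=[0,2(q+1)\ell)$ into consecutive blocks $I_0,\dots,I_q$ of length $2\ell$. Let $x_j$ be the midpoint of $I_j$, and put $z_j=f(x_j)$. For $j\ge1$, block $I_j$ represents triple $j$. Each element $e$ gives one observation, with residual $\sum_{j\ni e}z_j-1$ and noise level $\tau$:

$$
U_1(z)=\frac1{2\tau^2}\sum_e\Big(\sum_{j\ni e}z_j-1\Big)^2 .
$$

### C.2 Main theorem

*Proof of Theorem 4(a).* Take $U=U_1$ and

$$
a'=\lceil6/\gamma\rceil,\qquad \tau=k^{-a'},\qquad \ell=\big\lceil\sqrt{(a'+2)\log k}\,\big\rceil,\qquad N=k^{2a'+2}.
$$

Then (A1)–(A3) hold, and $\rho\ell=o(\log k)$.

Let $\zeta_j$ be the contribution to $z_j$ from the units in $I_j$. Under the prior these variables are independent. The event $\Omega=\{\sum_i|w_i|\le k^2\}$ has prior probability at least $1-e^{-k^2/2}$. On $\Omega$ we have $|z_j-\zeta_j|\le k^2e^{-\ell^2}\le\tau$.

Each $\zeta_j$ is a mixture of centered normals, so its density at $t\ne0$ is at most $1/|t|$. Its conditional variance has mean at most $\sqrt{\pi/2}$. That variance is at least $e^{-2}$ when at least $\rho$ centers lie within distance 1 of $x_j$, which has probability at least $1/2$. So the variance lies in $[e^{-2},8]$ with probability at least $1/4$. It follows that $\mathbb P(|\zeta_j-1|\le\tau)\ge\tau/C$.

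*The evidence.* Require $|\zeta_j-1|\le\tau$ for the triples of a perfect matching, and require the blocks of all other triples to be empty. On this event and $\Omega$, we have $U\le Ck$. The evidence is therefore at least

$$
e^{-Ck}\big((\tau/C)^ke^{-2\rho\ell q}-e^{-k^2/2}\big)\ge\tau^ke^{-C\rho\ell k}.\tag{9}
$$

A residual larger than $k\tau$ makes the likelihood at most $e^{-k^2/2}$. So, with posterior probability $1-o(1)$, the event $\Omega$ holds and all residuals are at most $k\tau$ in absolute value. Call this event $\Omega'$. On $\Omega'$, the set $\{j\ge1:|z_j|\ge1/(2B)\}$ is a cover.

*Large covers are unlikely.* Fix an inclusion-minimal cover $\mathcal T$. Each $j\in\mathcal T$ contains an element that lies in no other member of $\mathcal T$.

Suppose $\Omega'$ holds and $|z_j|\ge1/(4B)$ for all $j\in\mathcal T$. Then each such $\zeta_j$ has $|\zeta_j|\ge1/(8B)$. It also lies in an interval of length $2(k+B)\tau$ determined by $(\zeta_i)_{i\notin\mathcal T}$. By independence, this has prior probability at most $(Ck\tau)^{|\mathcal T|}$.

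Sum over the at most $2^q$ minimal covers of size at least $(1+\gamma/2)k$, and divide by (9). The posterior probability that this occurs for any of them is at most

$$
\big(Ck^{1+\gamma/2}\tau^{\gamma/2}e^{C\rho\ell}\big)^k\le\big(k^{-3/2+o(1)}\big)^k=o(1).
$$

Now compute the $z_j$ from the truncated sample. On $\Omega$ the error is $o(1)$, unless the width exceeds $k^2$, which has posterior probability $o(1)$ by the Poisson tail bound and (9). Keep the triples with $|z_j|\ge1/(3B)$ and prune them to a minimal cover. With probability $1-o(1)$ its size is less than $(1+\gamma/2)k$. ∎

*Proof of Theorem 4(b).* Take

$$
\ell=k,\qquad K=L^a,\qquad y=K^2,\qquad \tau=K^{-4},\qquad N=K^{10},\qquad U=U_1+\tfrac12(z_0-y)^2.
$$

Then (A1)–(A3) hold, and $K/L\ge N^{1/15}$. The quantity $e^{-\ell^2}$ is smaller than any fixed power of $1/K$. Put $K'=K-k$.

*Upper bounds.* If more than $k$ centers lie outside $I_0$, then $\operatorname{Var}(z_0\mid S)\le K'-1/2$ under the prior. The likelihood, averaged over the weights, is then at most

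$$
\exp\Big(-\frac{y^2}{2(K'+1/2)}\Big).\tag{10}
$$

If the triples of the occupied blocks miss an element $e$, then $\sum_{j\ni e}z_j$ has conditional variance at most $\tau^2$. The averaged likelihood is then at most $e^{-1/(4\tau^2)}$, which is smaller than (10).

*The evidence.* Place $K'$ centers within $1/K$ of $x_0$. For each triple $j$ of a perfect matching, place one center within $1/K$ of $x_j$. This has prior probability at least $e^{-CK\log K}$.

For the first group, put $\phi_i=\phi(x_0;c_i)$ and $v=\sum_i\phi_i^2\ge K'-1/4$. Require each weight in this group to be within $\tau$ of $y\phi_i/(1+v)$. Require the weight of the unit $c$ near $x_j$ to be within $\tau$ of $1/\phi(x_j;c)$. Given the centers, these requirements have probability at least

$$
\exp\Big(-\frac{y^2v}{2(1+v)^2}-CK\log K\Big).
$$

They imply $U\le y^2/(2(1+v)^2)+Ck$. The evidence is therefore at least

$$
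\exp\Big(-\frac{y^2}{2(K'+3/4)}-CK\log K\Big).\tag{11}
$$

The ratio of (10) to (11) is at most $\exp(-K^2/8+CK\log K)=o(1)$. So, with posterior probability $1-o(1)$, at most $k$ centers lie outside $I_0$ and the triples of their blocks cover every element. These triples form a perfect matching, which can be read from the integer parts of the centers. ∎
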